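# A Short Proof of the Resolution Bound for Integer Scoring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring system is a linear classifier whose coefficients are small integers. Ustun and Rudin bounded how large these integers must be to match the training accuracy of a classifier with real coefficients. We prove their theorem, with the same hypothesis and constant, from a single one-sided inequality and with no case analysis. The rounding construction is theirs; we simplify the proof that it works. The same inequality gives a smaller threshold, which is optimal to within one unit when the margin is small. We also prove their level set theorem for data reduction in one line, without two of its four conditions.

## 1 Introduction

*Scoring systems* classify an example by weighting its features with small integers and checking the sign of the total. Physicians value them because the arithmetic can be done by hand. Ustun and Rudin (2016) introduced the Supersparse Linear Integer Model (SLIM) to learn such systems by integer programming.

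Restricting the coefficients to $\{-\Lambda,\ldots,\Lambda\}$ may cost accuracy. Theorem 1 of their paper, the Minimum Margin Resolution Bound, shows that no training accuracy is lost once $\Lambda$ passes an explicit threshold. We treat it as the main theorem, since it justifies the restriction to integers. Its original proof normalizes two vectors, bounds the absolute difference of their scores, and then works through three cases according to the sign of the real score.

In this paper, we follow only the examples that the real classifier gets right. Each of them needs just one lower bound. We contribute the following.

- We prove the resolution bound at full strength with one rescaling and one displayed inequality. The only outside fact used is the Cauchy–Schwarz inequality.
- We sharpen the bound and give a nearly matching lower bound. In particular, the constant $1/2$ in the original theorem is optimal.
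- We replace the other long proof in the SLIM paper, that of its level set theorem, with a chain of three inequalities under weaker hypotheses.

Section 2 fixes notation. Section 3 contains the short proof and the sharper bounds, and Section 4 treats data reduction. Short proofs follow their statements, and the one longer proof is in Appendix A.

### 1.1 Related Work

Our argument draws on work in two areas.

#### Discretization Bounds for Scoring Systems

The resolution bound appears in Ustun and Rudin (2014, Theorem 3) and Ustun and Rudin (2016, Theorem 1). Theirs is the only earlier proof of this exact statement that we know. Chi and Birbil (2026, Theorem 3) obtain an analogue for scoring systems with several decision thresholds, and note that their condition is sufficient but not necessary. Their model is different, and we make no comparison with their proof. Chevaleyre et al. (2013) analyze rounding under the hinge loss.

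#### Rounding and Quantization of Linear Classifiers

Rounding the weights of a threshold function is a standard technique (see Servedio, 2007). It is also classical that every point of $\mathbb R^P$ lies within $\sqrt P/2$ of $\mathbb Z^P$ (Conway and Sloane, 1999).

The closest short argument is that of Sakr et al. (2016, Theorem 3.1). They use Cauchy–Schwarz to bound the absolute change in a score when weights and inputs are quantized. With exact inputs, this becomes a two-sided form of our inequality (2). A one-sided estimate of the form "margin minus quantization error" appears in the perceptron analysis of Cherkaev et al. (2019).

We therefore claim no new mechanism for Theorem 1. Compared with Ustun and Rudin, we keep the rounding and Cauchy–Schwarz and remove the case analysis and the second normalization. Compared with a specialization of Sakr et al., the saving is small: we skip the passage from an absolute error bound to agreement of signs.

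Our sharper bound scales by the largest coefficient, which is known as absmax quantization (see Ordentlich and Polyanskiy, 2026). It can be read as an estimate of the angular covering radius studied by Zadeh and Constantinides (2026), for an alphabet of consecutive integers.

## 2 Methodology

Fix training examples $(x_i,y_i)_{i=1}^N$ with $x_i\in\mathbb R^P$ and $y_i\in\{-1,1\}$. An intercept, if present, is the coefficient of a constant feature. We write $\|\cdot\|$ for the Euclidean norm. The errors of a coefficient vector $w$ form the set
$$\operatorname{Err}(w)=\{i: y_iw^Tx_i\le 0\},$$
and its 0–1 loss is $|\operatorname{Err}(w)|$.

For a nonzero baseline classifier $\rho\in\mathbb R^P$, put
$$\gamma_i=\frac{|\rho^Tx_i|}{\|\rho\|},\qquad \gamma_{\min}=\min_i\gamma_i,\qquad X_{\max}=\max_i\|x_i\|.$$
Multiplying $\rho$ by a positive number changes neither these quantities nor $\operatorname{Err}(\rho)$. We do not assume that $\rho$ separates the data.

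The *resolution* $\Lambda$ is a positive integer, and the coefficient set is $\mathcal L=\{-\Lambda,\ldots,\Lambda\}^P$. A hypothesis with a margin in the denominator includes the requirement that this margin is positive, since otherwise there is no finite threshold.

## 3 Bounds on Training Accuracy

We first prove the resolution bound and then determine how far it can be improved.

### 3.1 The Resolution Bound

**Theorem 1 (Minimum Margin Resolution Bound; Ustun and Rudin).** *If*
$$\Lambda>\frac{X_{\max}\sqrt P}{2\gamma_{\min}},\tag{1}$$
*then some $\lambda\in\mathcal L$ has $\operatorname{Err}(\lambda)\subseteq\operatorname{Err}(\rho)$. In particular,*
$$\sum_{i=1}^N\mathbb 1[y_i\lambda^Tx_i\le0]\ \le\ \sum_{i=1}^N\mathbb 1[y_i\rho^Tx_i\le0].$$

*Proof.* Scale $\rho$ to length $\Lambda$ and round each coordinate to a nearest integer, obtaining $\lambda$. Then $\|\lambda-\rho\|\le\sqrt P/2$, and $\lambda\in\mathcal L$ because every $|\rho_j|\le\Lambda$. For $i\notin\operatorname{Err}(\rho)$, Cauchy–Schwarz and (1) give
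$$y_i\lambda^Tx_i\ =\ |\rho^Tx_i|+y_i(\lambda-\rho)^Tx_i\ \ge\ \Lambda\gamma_{\min}-\tfrac{\sqrt P}{2}X_{\max}\ >\ 0.\tag{2}$$
Hence $i\notin\operatorname{Err}(\lambda)$. ∎

The proof is easiest to picture in coefficient space. Once $\rho$ has length $\Lambda$, condition (1) places it farther than $\sqrt P/2$ from every hyperplane $\{w:w^Tx_i=0\}$. A nearest integer point is therefore closer than any of these hyperplanes.

The original proof also shows that $\lambda$ and $\rho$ make identical predictions on the training set. To recover this, apply Theorem 1 with the labels $y_i=\operatorname{sign}(\rho^Tx_i)$. Neither (1) nor the construction depends on the labels.

Giving up a few examples of small margin permits a lower resolution.

**Corollary 1 ($k$th Margin Resolution Bound).** *Let $\gamma_{(k)}$ be the $k$th smallest of $\gamma_1,\ldots,\gamma_N$, counted with multiplicity, and let $X_{(k)}=\max\{\|x_i\|:\gamma_i\ge\gamma_{(k)}\}$. If $\Lambda>X_{(k)}\sqrt P/(2\gamma_{(k)})$, then some $\lambda\in\mathcal L$ satisfies*
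$$|\operatorname{Err}(\lambda)|\le|\operatorname{Err}(\rho)|+k-1.$$

*Proof.* Use Theorem 1 on the examples with $\gamma_i\ge\gamma_{(k)}$. At most $k-1$ examples are left out. ∎

*Remark 1.* Corollary 1 of Ustun and Rudin defines $X_{(k)}$ as a maximum over $\gamma_i>\gamma_{(k)}$, but the weak inequality is needed. Take $k=1$, $\rho=(2,1)$, and the positive examples $(5,-6)$, $(-1,6)$, $(2,1)$. Their scores are $4,4,5$, so $\rho$ makes no errors, and the strict definition gives the threshold $5\sqrt2/8<1$. An error-free $\lambda$ must satisfy $\lambda_1<6\lambda_2<5\lambda_1$, which is impossible in $\{-1,0,1\}^2$.

### 3.2 Sharpness of the Resolution Bound

If we instead scale the largest coordinate of $\rho$ to $\pm\Lambda$, that coordinate needs no rounding. With this change, the argument above is essentially optimal.

**Theorem 2 (Sharp Resolution Bound).** *Let $P\ge2$, $\kappa>1$ and $s=\sqrt{\kappa^2-1}$.*

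*(a) If $\Lambda>\frac{\sqrt{P-1}}{2}\,s$, then the conclusion of Theorem 1 holds for every dataset and baseline with $X_{\max}/\gamma_{\min}\le\kappa$.*

*(b) If $\Lambda\le\frac{\sqrt{P-1}}{2}\left(s-\frac1s\right)$, then there are a dataset and a baseline with $X_{\max}/\gamma_{\min}\le\kappa$ such that the baseline makes no errors and every $\lambda\in\mathcal L$ makes at least one.*

*Proof.* Given in Appendix A.

Put $A=s\sqrt{P-1}/2$. When $s\ge\sqrt{P-1}/2$, the two thresholds differ by at most $1$. The least resolution that works for all instances with $X_{\max}/\gamma_{\min}\le\kappa$ is then either $\lfloor A\rfloor$ or $\lfloor A\rfloor+1$. Its ratio to $\kappa\sqrt P$ tends to $1/2$ as first $\kappa\to\infty$ and then $P\to\infty$. Thus no smaller absolute constant can replace $1/2$ in (1).

## 4 Data Reduction

Ustun and Rudin also propose discarding training examples with the help of an easier surrogate problem. Their procedure requires a *level set condition*: every minimizer of the original objective must have surrogate value within $\varepsilon$ of the surrogate minimum.

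Their Theorem 6 derives this from four conditions: (I) the surrogate dominates the 0–1 objective, (II) a Lipschitz bound, (III) a curvature bound, and (IV) the two objectives are close at the 0–1 minimizer. It also imposes two relations among the constants. Conditions I and IV alone suffice.

**Theorem 3 (Level Set Condition).** *Let $Z_{01},Z_\psi:\mathbb R^P\to\mathbb R$, and let $\lambda_{01}^*$ and $\lambda_\psi^*$ be any minimizers of $Z_{01}$ and $Z_\psi$, respectively. Suppose that $Z_{01}\le Z_\psi$ everywhere and that $|Z_\psi(\lambda^*_{01})-Z_{01}(\lambda^*_{01})|<\varepsilon$. Then $Z_\psi(\lambda^*_{01})<Z_\psi(\lambda^*_\psi)+\varepsilon$.*

*Proof.* Using closeness, minimality of $\lambda_{01}^*$, and domination, in that order,
$$Z_\psi(\lambda^*_{01})<Z_{01}(\lambda^*_{01})+\varepsilon\le Z_{01}(\lambda^*_\psi)+\varepsilon\le Z_\psi(\lambda^*_\psi)+\varepsilon.\qquad∎$$

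The original proof uses these comparisons inside an argument by contradiction to bound $\|\lambda_{01}^*-\lambda_\psi^*\|$. It then converts that distance back into a difference of objective values. Conditions II and III are needed only for that round trip.

*Remark 2.* Their procedure discards an example when reversing its surrogate prediction raises the surrogate minimum by more than $\varepsilon$. Their Theorem 5 asserts that, under the level set condition, this preserves the set of optimal classifiers. We do not reprove it, because it fails as stated.

Take $\mathcal L=\{-1,0,1\}^2$ and $\varepsilon=0$. Let both objectives be the error rate plus $0.1$ times the number of nonzero coefficients, so that the level set condition holds. Use the data
$$((1,0),+1),\qquad((0,1),+1),\qquad((0,1),-1).$$
The minimizers are $(1,\pm1)$, and only the first example is discarded. On the remaining data, the minimizers are $(0,\pm1)$.

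For a penalized 0–1 objective on $\mathcal L$, the repair is to keep the fixed signs as constraints. Suppose that each discarded example has a sign $\tilde y_i\in\{-1,1\}$ with $\tilde y_i\lambda^Tx_i>0$ for every original minimizer $\lambda$. Impose these inequalities, and keep the weight $1/N$ on each remaining error. The constrained set contains all original minimizers, and on it the full and reduced objectives differ by a constant. The two problems therefore have the same minimizers.

## 5 Conclusion

The resolution bound for SLIM follows from one inequality: on a correctly classified example, the scaled margin exceeds what rounding can take away. With a different scaling, that inequality determines the worst-case resolution to within one unit for small margins. The level set theorem follows from a direct comparison of objective values and needs no regularity assumptions.

## References

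A. Cherkaev, W. Tai, J. Phillips, and V. Srikumar. Learning in practice: Reasoning about quantization. arXiv:1905.11478, 2019.

Y. Chevaleyre, F. Koriche, and J.-D. Zucker. Rounding methods for discrete linear classification. *Proceedings of ICML*, PMLR 28(1):651–659, 2013.

W. Chi and Ş. İ. Birbil. Learning an interpretable risk scoring system for maximizing decision net benefit. arXiv:2604.04241, 2026.

J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication I. arXiv:2601.17187, 2026.

C. Sakr, A. Patil, S. Zhang, Y. Kim, and N. Shanbhag. Understanding the energy and precision requirements for online learning. arXiv:1607.00669, 2016.

R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2):180–209, 2007.

B. Ustun and C. Rudin. Methods and models for interpretable linear classification. arXiv:1405.4047, 2014.

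B. Ustun and C. Rudin. Supersparse linear integer models for optimized medical scoring systems. *Machine Learning*, 102(3):349–391, 2016. Statements and numbering are cited from arXiv:1502.04269.

B. Zadeh and G. A. Constantinides. Direction-preserving number representations. arXiv:2605.07662, 2026.

## Appendix A: Proofs of Theorems

### Proof of Theorem 2 (Sharp Resolution Bound)

**(a)** Scale $\rho$ so that $\max_j|\rho_j|=\Lambda$. Round each coordinate to a nearest integer to obtain $\lambda\in\mathcal L$, and put $e=\lambda-\rho$.

One coordinate of $\rho$ equals $\pm\Lambda$, and $e$ vanishes there. Every other coordinate satisfies $|e_j|\le\min(1/2,|\rho_j|)$, since a nearest integer is at least as close as $0$. Hence
$$s\|e\|\le \frac{s\sqrt{P-1}}{2}<\Lambda,$$
and so
$$\|\rho\|^2\ \ge\ \Lambda^2+\|e\|^2\ >\ (s^2+1)\|e\|^2\ =\ \kappa^2\|e\|^2.$$
For $i\notin\operatorname{Err}(\rho)$, the calculation in (2) now gives
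$$y_i\lambda^Tx_i\ \ge\ \gamma_{\min}\|\rho\|-X_{\max}\|e\|\ \ge\ \gamma_{\min}\bigl(\|\rho\|-\kappa\|e\|\bigr)\ >\ 0.$$

**(b)** Put $d=P-1$ and $\rho=(s,1/\sqrt d,\ldots,1/\sqrt d)$, so that $\|\rho\|=\kappa$. We first show that no vector of $\mathcal L$ is closely aligned with $\rho$.

Write $\lambda=(a,b)\in\mathcal L$ with $b\in\mathbb Z^d$, and let $m=\sum_j|b_j|/\sqrt d$. Cauchy–Schwarz gives $m^2\le\|b\|^2$. Since $|b_j|\le b_j^2$ for integers, we also have $m\le\|b\|^2/\sqrt d$. Together with $|a|\le\Lambda$, these yield
$$(\rho^T\lambda)^2\ \le\ (s|a|+m)^2\ \le\ s^2a^2+\Bigl(\frac{2s\Lambda}{\sqrt d}+1\Bigr)\|b\|^2\ \le\ s^2\|\lambda\|^2.\tag{3}$$
The last step is the hypothesis on $\Lambda$, rewritten as $2s\Lambda/\sqrt d\le s^2-1$.

Next, we build one example for each nonzero $\lambda\in\mathcal L$. Let $u_\lambda$ be the orthogonal projection of $\rho$ onto the hyperplane $\lambda^\perp$. By (3),
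$$\|u_\lambda\|^2=\kappa^2-\frac{(\rho^T\lambda)^2}{\|\lambda\|^2}\ \ge\ \kappa^2-s^2=1.$$
Let the dataset consist of the vectors $x_\lambda=u_\lambda/\|u_\lambda\|$, all labeled $+1$. Then $X_{\max}=1$ and $\rho^Tx_\lambda=\|u_\lambda\|\ge1$. Thus $\rho$ makes no errors and $\gamma_{\min}\ge1/\kappa$.

Each nonzero $\lambda\in\mathcal L$ makes an error on $x_\lambda$, because $\lambda^Tx_\lambda=0$. The zero vector makes an error on every example. ∎
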